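# A Girth Law for the High-SNR Latency of Overlapping Client Relays in Planar Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedOC is a multi-server federated learning framework in which clients covered by two edge servers relay models between them. It avoids interference by splitting the spectrum. We determine how far the latency of each of its communication stages can be reduced. We assume single antennas, high signal-to-noise ratio, global channel knowledge, and generic gains on as many subcarriers as needed. The unit of time is one interference-free model transfer over the full band.

Suppose every receiver wants the sum of the models it hears, and the graph of radio links is planar with shortest cycle of length $2g$. We prove that the optimal latency of linear transceivers is exactly $1+1/g$, whatever the size of the network. FedOC's two-hop relay stage costs exactly $2+1/g$ on every planar overlap graph of girth $g$. When $g$ is even or infinite, nonlinear codes cannot improve either value. Planarity holds for disk cells with no triple overlap, and the one-hop formula fails for the smallest nonplanar bipartite graph. We also show that one client that is heard by a server but not counted there raises the cost of a hop to $2$. The construction applies Mader's splitting-off theorem to the planar dual of the link graph.

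## I. Introduction

In multi-server federated learning (FL), the cells of neighboring edge servers (ESs) often overlap. FedOC, proposed by Ji *et al.* [1], uses the overlapping clients (OCs) in these regions in two ways. One relay OC (ROC) per region carries models between the two ESs and merges in its own update. Each remaining normal OC (NOC) selects one ES and uploads to it. Local clients (LCs) hear a single ES. A round thus has three communication stages: broadcast, upload and relay.

Overlap also causes interference. FedOC treats a chain of cells, gives each cell half of the band, and divides that half among the cell's clients. It is natural to ask which of these costs are necessary, both on the chain and in two-dimensional deployments.

Within one cell, the division among clients is known to be avoidable, since the radio channel adds signals [4], [5]. Each client inverts its gain, and the ES receives the sum. An OC has two gains, however, and cannot invert both. On a tree of links, the receivers can absorb the mismatch. Around a cycle they cannot.

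Every independent cycle adds a constraint, so one might expect the cost to grow with the number of cycles. We show that in a planar network only the length of the shortest cycle matters. Our contributions, all for generic multicarrier channels at high signal-to-noise ratio (SNR), are as follows.

- We prove that one hop of aggregation over a planar link graph with shortest cycle $2g$ has optimal linear latency $1+1/g$ (Theorem 1). The lower bound holds for arbitrary codes when $g$ is even or infinite.
- We prove that the two-hop relay stage has optimal linear latency $2+1/g$ on a planar overlap graph of girth $g$, with the same extension to arbitrary codes (Theorem 2). Applying Theorem 1 to each hop would give only $2+2/g$.
- We deduce the optimal latency of each FedOC stage for disk cells with no triple overlap (Corollary 1). In particular, the factor of two in FedOC's half-band rule is unavoidable once a single NOC exists, under every selection rule.

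Section II reviews earlier work, and Section III defines the model. Section IV describes the scheme, and Section V states the results. Section VI evaluates them on standard layouts, and Section VII concludes. Proofs are in the Appendix.

## II. Related Works

FedMes [2] lets each OC average the models of its ESs and upload to all of them. FedOC [1] adds relaying and server selection, and a follow-up [3] optimizes how far models are relayed within a latency budget. These works analyze particular protocols. We bound what any transmission scheme can do in a given stage, and we do not study the convergence of training.

For over-the-air aggregation in several cells, Lan, Kang and Huang [6] obtain half of the signal dimensions in each of two cells. Sempéré *et al.* [7] consider many mutually interfering clusters that may share transmitters. They achieve latency $2$ when adjacent clusters share at most one transmitter, and $3$ otherwise. The case $g=1$ of Theorem 1 gives $2$ for any amount of sharing.

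The closest converse is due to Suh, Goela and Gastpar [8], who study receivers that all want the same sum in a deterministic channel model. They find the fraction $2/3$ for two transmitters and two receivers, and the upper bound $L/(2L-1)$ for $L$ of each. Dong, Sun and Jafar [9] treat Gaussian multi-antenna networks with two transmitters and two receivers. The four-link case of Theorem 1 belongs to these works, and Lemma 3 adapts the counting argument of [8].

Our scheme borrows three further ideas:

- the monomial signal spaces of Cadambe and Jafar [10];
- the placement of messages at interpolation points, as in cross-subspace alignment [11];
- the use of one family of functions at the gains of one hop and the inverse gains of the other, as in aligned network diagonalization [12].

To our knowledge, the matching construction for all planar networks, its link to Mader's theorem [13], and the exact relay latency are new.

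## III. System Model

### A. Aggregation Over One Hop

A hop is described by a bipartite *link graph* with single-antenna transmitters $k$, single-antenna receivers $j$, and link set $\mathcal E$. Transmitter $k$ holds a model $w_k$, already multiplied by its data-size weight. Receiver $j$ must obtain

$$S_j=\sum_{k}c_{jk}w_k ,\qquad c_{jk}\in\{0,1\},$$

where $c_{jk}=0$ if there is no link. A link is *wanted* if $c_{jk}=1$. Every node lies on at least one wanted link.

A block consists of $T$ subcarriers, and receiver $j$ observes

$$Y_j=\sum_{k:\,jk\in\mathcal E}H_{jk}X_k+Z_j\in\mathbb C^T. \tag{1}$$

The gain matrices $H_{jk}$ are diagonal and fixed during the stage. The noise is independent standard complex Gaussian, and each transmitter has average power $P$ per subcarrier. A property holds for *generic* gains if it holds outside a proper algebraic subset. Independent Rayleigh gains are generic with probability one.

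A *linear scheme* consists of precoders $V_k\in\mathbb C^{T\times m}$ and combiners $U_j\in\mathbb C^{m\times T}$ with

$$U_jH_{jk}V_k=c_{jk}I_m\qquad(jk\in\mathcal E). \tag{2}$$

It delivers $m$ coordinates of every sum with mean squared error $O(1/P)$. The *linear latency* $\tau_{\rm lin}$ is the infimum of $T/m$ over all pairs $(T,m)$ for which (2) is solvable for generic gains.

In a *general code*, the models are independent and uniform on $\mathbb F_q^d$, for a prime $q$ chosen by the code. They are encoded arbitrarily into $n$ blocks, and common randomness is allowed. Let $C(P)$ be the supremum of the rates $(d\log q)/n$ attainable with vanishing error probability as $n\to\infty$. The *latency* $\tau$ is the infimum of all $x$ such that, for some $T$ and generic gains,

$$\liminf_{P\to\infty}\frac{C(P)}{T\log P}\ge\frac1x .$$

An $M$-bit model on bandwidth $B$ then takes time about $\tau M/(B\log P)$.

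Nazer and Gastpar [4] show that if each receiver observes an integer combination of the inputs in Gaussian noise of bounded variance, all receivers can decode the corresponding modulo-$q$ combinations at rate $\log P-O(1)$. Applying this to each of the $m$ outputs of a linear scheme gives $\tau\le\tau_{\rm lin}$.

The *girth parameter* $g$ of a hop is $1$ if some link is unwanted. Otherwise it is half the length of a shortest cycle of the link graph. If there is no cycle, then $g=\infty$ and $1/g=0$.

### B. Network Architecture: Overlapping Cells and Relays

The *overlap graph* $\Gamma$ is the simple graph whose vertices are the ESs and whose edges are the overlapping pairs of cells. Its girth is $g_\Gamma$. Each edge $e=\{l,l'\}$ has one ROC, which is linked to ESs $l$ and $l'$ only.

At the start of the relay stage, ES $l$ holds its weighted cell model $a_l$, and ROC $e$ holds its weighted local model $b_e$. ES $l$ must obtain

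$$\sum_{e=\{l,l'\}}(a_{l'}+b_e). \tag{3}$$

On a chain, adding $a_l$ to (3) gives the numerator of FedOC's aggregation rule [1, Eq. (7)].

The stage has two hops. The ESs first transmit on $T_1$ subcarriers with gains $H_{e,l}$. The ROCs then transmit on $T_2$ subcarriers with gains $H'_{l,e}$. The gains of the two hops are jointly generic.

In a linear relay scheme, ES $l$ sends $V_la_l$, ROC $e$ sends $F_eY_e+G_eb_e$, and ES $l$ applies a combiner $U_l$. For each edge $e=\{l,l'\}$ and both orders of its ends, we require

$$U_lH'_{l,e}F_eH_{e,l'}V_{l'}=I_m,\qquad U_lH'_{l,e}G_e=I_m. \tag{4}$$

The remaining signal terms at ES $l$ involve only $a_l$, which it cancels. In a general code, a ROC may send any function of $b_e$ and its first-hop observation. We define $\tau^{\rm relay}_{\rm lin}$ and $\tau^{\rm relay}$ as before, with $T_1+T_2$ in place of $T$. Again $\tau^{\rm relay}\le\tau^{\rm relay}_{\rm lin}$ by [4].

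## IV. Proposed Alignment Scheme

### A. Scheme Description

Call the gains on one subcarrier *aligned* if $h_{jk}=c_{jk}\alpha_j\beta_k$ on all links, with nonzero $\alpha_j,\beta_k$. Aligned gains allow aggregation at no extra cost, since every node can divide by its own factor.

The actual gains are usually not aligned. We place them on a line, parametrized by $\theta$, that passes through $g$ aligned points $\theta_1,\dots,\theta_g$. Each transmitter stores $g$ messages as the values of a polynomial of degree $g-1$ at these points, after dividing by its factors $\beta$. The channel has degree one in $\theta$, so each received signal is a polynomial of degree $g$. The receiver interpolates it and evaluates it at $\theta_1,\dots,\theta_g$, where the channel is aligned.

A loop of $L$ cells with one OC per overlap shows the idea without asymptotics. Let OC $k$ be wanted by ESs $k$ and $k+1$, with indices modulo $L$. On subcarrier $t$, rescale the nodes so that $h_{k,k}=1$ and $h_{k+1,k}=\vartheta_t$. Here $\vartheta_t$ is an $L$-th root of the original product $\prod_k h_{k+1,k}/h_{k,k}$.

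OC $k$ writes $L$ symbols as a polynomial $x_k(\theta)$ of degree less than $L$. It sends the values of

$$X_k=\theta^kx_k \bmod (\theta^L-1)$$

at the points $\vartheta_t$. From $L+1$ subcarriers, ES $k+1$ interpolates $\theta X_k+X_{k+1}$. Modulo $\theta^L-1$ this equals $\theta^{k+1}(x_k+x_{k+1})$, which determines the sum.

### B. Latency Analysis

The scheme carries $g$ sums in $g+1$ dimensions. In a general network, two difficulties remain. First, one line must meet $g$ points that are aligned around *all* cycles simultaneously. Second, the line changes from one subcarrier to the next. Lemma 1 resolves the first difficulty, and Lemma 2 resolves the second at an arbitrarily small cost.

In the relay stage, the ROCs never decode. They receive only $m$ dimensions, and the second hop corrects the misalignment of the first. The overhead $1/g$ is therefore paid once.

## V. Theoretical Results

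All results use Assumption 1. Assumption 2 is needed only for Corollary 1.

**Assumption 1.** The nodes are synchronized, and the gains are generic and known to all nodes.

**Assumption 2.** The cells are open disks, no point lies in three cells, and every cell contains an LC.

**Lemma 1.** *Let $g$ be a positive integer. Suppose that either $g=1$, or the link graph is planar, all its links are wanted, and it has no cycle shorter than $2g$. Fix distinct $\theta_0,\dots,\theta_g\in\mathbb C$. There are a connected complex manifold $\Omega$ and functions*

$$\gamma_{jk}(\omega,\theta)=u_{jk}(\omega)+\theta\,v_{jk}(\omega),$$

*with $u_{jk},v_{jk}$ holomorphic on $\Omega$, such that:*

1. *for $1\le i\le g$, we have $\gamma_{jk}(\omega,\theta_i)=c_{jk}\alpha_{j,i}(\omega)\beta_{k,i}(\omega)$ with nowhere-zero holomorphic $\alpha_{j,i},\beta_{k,i}$;*
2. *the map $\omega\mapsto(\gamma_{jk}(\omega,\theta_0))_{jk\in\mathcal E}$ is a submersion into $(\mathbb C^*)^{\mathcal E}$.*

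*Proof.* See Appendix A.

This is the only step of the construction that uses planarity. Short cycles become small cuts in the planar dual, and splitting off removes one face at a time without creating a small cut.

**Lemma 2.** *Under the hypotheses of Lemma 1, for each $\varepsilon>0$ there are integers $T,m$ with $T/m\le1+1/g+\varepsilon$, a connected complex manifold $\mathcal O$, and*

- *an open holomorphic map $\gamma:\mathcal O\to(\mathbb C^*)^{\mathcal E}$,*
- *a $T$-dimensional space $\mathcal Y$ of holomorphic functions on $\mathcal O$,*
- *injective linear maps $\varphi_k$ from $\mathbb C^m$ to the holomorphic functions on $\mathcal O$,*

*such that, for every receiver $j$ and all $x_k\in\mathbb C^m$,*

$$y_j:=\sum_{k:\,jk\in\mathcal E}\gamma_{jk}\varphi_k(x_k)\in\mathcal Y,\qquad\text{and}\qquad y_j=0\ \Longrightarrow\ \sum_kc_{jk}x_k=0 .$$

*Proof.* See Appendix B.

**Lemma 3.** *The following bounds hold for general codes on any link graph.*

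1. *Take $\nu$ transmitters and $\nu$ receivers, each of these receivers wanting at least one of these transmitters. Suppose their $\nu\times\nu$ gain matrix is generically invertible, and their matrix $(c_{jk})$ has rank at most $\rho$ over every prime field. Then $\tau\ge2-\rho/\nu$.*
2. *If some link is unwanted, then $\tau\ge2$.*

*Proof.* See Appendix C.

**Theorem 1.** *Consider a hop with girth parameter $g$. If the link graph is planar, or if $g=1$, then*

$$\tau_{\rm lin}=1+\frac1g .$$

*If, in addition, $g$ is $1$, even or infinite, then $\tau=1+1/g$.*

*Proof.* See Appendix D.

Planarity cannot be dropped. The link graph $K_{3,3}$ with all links wanted has $g=2$. Lemma 3 with $\nu=3$ and $\rho=1$, which is the bound of [8], gives $\tau\ge5/3>3/2$. Thus three clients in a triple overlap already break the formula.

**Theorem 2.** *If the overlap graph $\Gamma$ is planar and has at least one edge, then*

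$$\tau^{\rm relay}_{\rm lin}=2+\frac1{g_\Gamma}.$$

*If $g_\Gamma$ is even or infinite, then $\tau^{\rm relay}$ has the same value.*

*Proof.* See Appendix E.

The extension to general codes covers every bipartite planar overlap graph. These are exactly the planar layouts on which adjacent cells can be given opposite halves of the band.

**Corollary 1.** *Suppose Assumption 2 holds and some cells overlap. Treat each stage as a separate problem with independent inputs. For every rule by which the OCs select an ES, the optimal linear latencies of FedOC's stages are:*

- *$2$ for the broadcast;*
- *$2$ for the upload if there is a NOC, and $1$ otherwise;*
- *$2+1/g_\Gamma$ for the relay.*

*If instead all OCs upload to both of their ESs, or all want the sum of both broadcasts, as in FedMes, that stage costs $1+1/g$. Here $g=2$ if some overlap contains two OCs, and $g=g_\Gamma$ otherwise. All these values are also optimal among general codes, except possibly those that involve an odd $g_\Gamma$.*

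*Proof.* See Appendix F.

## VI. Performance Evaluation

Table I lists exact values from Corollary 1. No simulation is involved. The last two columns refer to a hop in which every link is wanted.

**Table I. Optimal high-SNR latency.** A dagger marks a value whose lower bound is proved for linear schemes only.

| Overlap graph | Relay stage | One OC per overlap | Two or more OCs in some overlap |
|---|---|---|---|
| Chain | $2$ | $1$ | $3/2$ |
| Loop of $L$ cells | $2+1/L$ († if $L$ is odd) | $1+1/L$ († if $L$ is odd) | $3/2$ |
| Honeycomb grid | $13/6$ | $7/6$ | $3/2$ |
| Square grid | $9/4$ | $5/4$ | $3/2$ |
| Triangular grid | $7/3$ † | $4/3$ † | $3/2$ |

In our units, FedOC's upload formula [1, Eq. (8)] tends to twice the number of uploading clients in the cell. Over-the-air addition removes the dependence on that number. The remaining factor of two cannot be removed when a NOC exists, because the NOC interferes at the ES it did not select. Counting each NOC at both ESs lowers the cost to at most $3/2$, although it also changes the learning rule.

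On a chain with NOCs, the three optimal stage latencies are $2$, $2$ and $2$. The relay stage, which is negligible next to orthogonal uploads in [1], then takes a third of the communication time. Moving from a chain to any layout satisfying Assumption 2 adds at most $1/3$.

These values are limits. The general construction may need a very large number of subcarriers, and we make no claim about gains at moderate SNR.

## VII. Conclusion

For planar networks with generic multicarrier gains, the optimal high-SNR latency of linear aggregation depends only on girth. It is $1+1/g$ for one hop and $2+1/g$ for FedOC's relay stage. These formulas give the limit of improvement for each FedOC stage under the pairwise-overlap geometry.

Three questions remain unresolved. Nonlinear codes might do better when the girth parameter is odd and at least three. We do not determine the latency of general nonplanar link graphs with all links wanted. Finally, our lower bounds do not cover protocols that interleave stages or exploit correlation between them.

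## Appendix

### A. Proof of Lemma 1

If $g=1$, take $\Omega=(\mathbb C^*)^{\mathcal E}$ and $\alpha=\beta=1$. Let $\gamma_{jk}$ be the affine function of $\theta$ with values $\omega_{jk}$ at $\theta_0$ and $c_{jk}$ at $\theta_1$.

Now consider the planar case. We may assume the link graph is connected. Indeed, joining components by wanted bridges preserves the hypotheses, and deleting links preserves both conclusions.

*Step 1: the dual digraph.* Fix a plane drawing and direct each link from its transmitter to its receiver. Let $D$ have one vertex for each face and one arc for each link, directed from the face on the link's right to the face on its left. Bridges give loops.

Along the boundary walk of a face, links are traversed alternately forward and backward. Hence $D$ is *balanced*: every vertex has equal in-degree and out-degree.

The links that separate a nonempty proper set of faces from the other faces form a nonempty subgraph in which all degrees are even. This subgraph contains a cycle, so it has at least $2g$ links. By balance, half of the corresponding arcs leave the set. Thus $D$ is *$g$-arc-connected*: at least $g$ arcs leave every nonempty proper vertex set.

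For $x\in(\mathbb C^*)^{\mathcal E}$, define

$$\pi_f(x)=\prod_{e\text{ enters }f}x_e\Big/\prod_{e\text{ leaves }f}x_e .$$

Then $\prod_f\pi_f=1$. Face boundaries generate the integer cycle space of a connected plane graph. Therefore $x$ has the form $x_{jk}=\alpha_j\beta_k$ if and only if $\pi_f(x)=1$ for all $f$.

*Step 2: a claim about digraphs.* Let $D$ be any balanced $g$-arc-connected digraph, with loops and parallel arcs allowed. Fix a vertex $f_0$. Give each arc a function

$$\gamma_e(\theta)=\sigma_e(\theta-z_e),\qquad \sigma_e\ne0,\quad z_e\notin\{\theta_0,\dots,\theta_g\}.$$

Write $\pi_f(\theta)$ for $\pi_f(\gamma(\theta))$, and set

$$\Psi(\sigma,z)=\big(\pi_f(\theta_i)\big)_{f\ne f_0,\ 0\le i\le g}.$$

**Claim.** *There is a point $(\sigma,z)$ at which*

- *(a) $\pi_f(\theta_i)=1$ for all $f$ and $1\le i\le g$;*
- *(b) the differential of $\Psi$ is surjective;*
- *(c) the numbers $z_e$ are pairwise distinct.*

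We use Mader's directed splitting-off theorem [13] in the following form. Let $v$ be a vertex with no loops and with equal in-degree and out-degree in a $g$-arc-connected digraph. Then the arcs entering $v$ can be paired with those leaving $v$ so that replacing each pair $f\to v\to f'$ by an arc $f\to f'$, and deleting $v$, leaves a $g$-arc-connected digraph. We keep any loops that this creates.

We prove the claim by induction on the number of vertices. With one vertex, any distinct admissible $z_e$ will do.

Otherwise choose $v\ne f_0$. Loops at $v$ do not affect $\Psi$, so we set them aside and give them unused values $z_e$ at the end. Mader's theorem pairs the entering arcs $e_p^-$ with the leaving arcs $e_p^+$, for $p=1,\dots,N$, where $N\ge g$. It produces a balanced $g$-arc-connected digraph $D'$ with new arcs $e_p$.

Take a point for $D'$ given by induction. Lift it to $D$ by giving both $e_p^-$ and $e_p^+$ the parameters of $e_p$, and write $z_p=z_{e_p}$. The $z_p$ are distinct. At the lifted point, $\pi_v\equiv1$ and every other $\pi_f$ is unchanged. So (a) holds.

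To prove (b), call a tangent vector *joint* if it moves $e_p^-$ and $e_p^+$ identically for each $p$. Joint vectors do not change $\pi_v$. By induction, they produce every first-order change in the coordinates of $\Psi$ with $f\ne v$. On the other hand, varying only $\sigma_{e_1^-}$ and the $z_{e_p^-}$ gives

$$d\log\pi_v(\theta_i)=d\log\sigma_{e_1^-}-\sum_{p=1}^N\frac{dz_{e_p^-}}{\theta_i-z_p}. \tag{5}$$

A nontrivial combination of $1,(\theta-z_1)^{-1},\dots,(\theta-z_g)^{-1}$ has at most $g$ zeros. Hence (5) produces every change at the $g+1$ points $\theta_0,\dots,\theta_g$. Together with the joint vectors, this proves (b).

It remains to separate $z_{e_p^-}$ from $z_{e_p^+}$. By (b), the solution set $\Sigma$ of (a) is a manifold near the lifted point. Its tangent space is given by the linearized equations. Since $N\ge g$, we can expand

$$R(\theta)=\frac{\prod_{i=1}^g(\theta-\theta_i)}{\prod_{p=1}^N(\theta-z_p)}=r_0+\sum_{p=1}^N\frac{r_p}{\theta-z_p},$$

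and $r_p\ne0$ for every $p\ge1$. Choose $d\log\sigma_{e_1^-}=r_0$ and $dz_{e_p^-}=-r_p$. Then (5) equals $R(\theta_i)=0$ for $1\le i\le g$.

Add a joint vector that cancels the effect on the coordinates with $f\ne v$. The result is tangent to $\Sigma$ and satisfies $dz_{e_p^-}-dz_{e_p^+}=-r_p\ne0$ for every $p$. A short move along a curve in $\Sigma$ with this tangent separates all the pairs. Values that were distinct stay distinct, and (b) is an open condition. This proves the claim.

*Step 3: conclusion.* Apply the claim to the dual digraph, and let $\Omega$ be a small connected neighborhood of the resulting point in $\Sigma$. By (a) and Step 1, each $\gamma(\theta_i)$ with $i\ge1$ is aligned. Its factors can be computed along a fixed spanning tree as Laurent monomials in the $\gamma_e(\theta_i)$. They are therefore holomorphic and nowhere zero, which proves part 1.

By (b), the map $\omega\mapsto(\pi_f(\theta_0))_{f\ne f_0}$ is a submersion on $\Omega$. Moreover, $\Sigma$ is invariant under the rescalings $\sigma_{jk}\mapsto\alpha_j\beta_k\sigma_{jk}$. By Step 1, these move $\gamma(\theta_0)$ in every direction along the fibers of the group homomorphism $(\pi_f)_{f\ne f_0}$. Hence the differential of $\omega\mapsto\gamma(\omega,\theta_0)$ is surjective, which proves part 2. ∎

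### B. Proof of Lemma 2

Shrink $\Omega$ and choose a small disk $\Delta$ around $\theta_0$, so that $\gamma$ is a submersion from $\mathcal O=\Omega\times\Delta$ into $(\mathbb C^*)^{\mathcal E}$. In particular, $\gamma$ is open.

Let $\mathcal P_\delta$ be the span of all monomials of degree at most $\delta$ in the finitely many functions $u_{jk}$, $v_{jk}$ and $1/\beta_{k,i}$ on $\Omega$. Its dimension is positive, nondecreasing and at most polynomial in $\delta$. Consequently,

$$\liminf_{\delta\to\infty}\frac{\dim\mathcal P_{\delta+2}}{\dim\mathcal P_\delta}=1. \tag{6}$$

Identify $\mathbb C^m$ with $\mathcal P_\delta^{\,g}$, so that $m=g\dim\mathcal P_\delta$. Let $\lambda_1,\dots,\lambda_g$ be the Lagrange polynomials of degree $g-1$ for $\theta_1,\dots,\theta_g$. For $x_k=(x_{k,1},\dots,x_{k,g})$, put

$$\varphi_k(x_k)=\sum_{i=1}^g\frac{x_{k,i}(\omega)}{\beta_{k,i}(\omega)}\,\lambda_i(\theta).$$

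Evaluation at the $\theta_i$ shows that $\varphi_k$ is injective.

Let $\mathcal Y$ consist of the polynomials in $\theta$ of degree at most $g$ with coefficients in $\mathcal P_{\delta+2}$. Then $y_j\in\mathcal Y$ and $T=(g+1)\dim\mathcal P_{\delta+2}$. By (6), some $\delta$ gives $T/m\le1+1/g+\varepsilon$.

Finally, part 1 of Lemma 1 gives

$$y_j(\omega,\theta_i)=\alpha_{j,i}(\omega)\sum_kc_{jk}x_{k,i}(\omega).$$

If $y_j$ vanishes on $\mathcal O$, it is the zero polynomial in $\theta$. Since $\alpha_{j,i}$ is nowhere zero, all these sums then vanish. ∎

### C. Proof of Lemma 3

Fix a sequence of codes of a fixed rate with vanishing error, and put $M=d\log q$. Condition throughout on the common randomness. Write $x\lesssim y$ if $x\le y+\kappa n+o(n)$, where $\kappa$ may depend on $T$ and the gains but not on $P\ge1$.

We first record a fact. Suppose $\tilde X=X_k+\tilde Z$, where $\tilde Z$ is Gaussian, independent of the models, and has a fixed covariance per block. Then

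$$H(w_k\mid\tilde X)\lesssim0. \tag{7}$$

To see this, choose a receiver $j$ that wants $k$, and let $Y'=H_{jk}X_k+Z'$ with fresh noise. Given all other models, receiver $j$ decodes $w_k$ from a signal with this law. Fano's inequality gives $H(w_k\mid Y')=o(n)$. Also,

$$I(w_k;Y'\mid\tilde X)\le h(Z'-H_{jk}\tilde Z)-h(Z')\lesssim0 .$$

Adding the two bounds proves (7).

*Part 1.* Let $\mathcal A$ and $\mathcal B$ be the chosen transmitters and receivers. Reveal all models outside $\mathcal A$, and subtract their contributions from $Y_j$ and $S_j$. Each $S_j$ with $j\in\mathcal B$ is still uniform, and $H(S_{\mathcal B})\le\rho M$. The power constraint and Fano's inequality give

$$I(w_{\mathcal A};Y_j)\lesssim nT\log P,\qquad M\lesssim I(S_j;Y_j).$$

It follows that

$$
\begin{aligned}
I(w_{\mathcal A};Y_{\mathcal B}\mid S_{\mathcal B})
&\le\sum_{j\in\mathcal B}\big[h(Y_j\mid S_j)-h(Z_j)\big]\\
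&=\sum_{j\in\mathcal B}\big[I(w_{\mathcal A};Y_j)-I(S_j;Y_j)\big]
\lesssim\nu(nT\log P-M).
\end{aligned}
$$

Inverting the gain matrix on each subcarrier turns $Y_{\mathcal B}$ into noisy copies of all $X_k$ with $k\in\mathcal A$. By (7),

$$\nu M\lesssim I(w_{\mathcal A};Y_{\mathcal B})\le H(S_{\mathcal B})+I(w_{\mathcal A};Y_{\mathcal B}\mid S_{\mathcal B})\lesssim\rho M+\nu(nT\log P-M).$$

Thus $(2\nu-\rho)M\lesssim\nu nT\log P$, which gives $\tau\ge2-\rho/\nu$.

*Part 2.* Let receiver $j$ hear $k$ without wanting it, and let it want $k'$. Reveal all other models. Then $Y_j$ determines $w_{k'}$ with small error. Subtracting the signal of $k'$ leaves a noisy copy of $X_k$. By (7),

$$2M\lesssim I(w_{k'};Y_j)+I(w_k;Y_j\mid w_{k'})=I(w_k,w_{k'};Y_j)\lesssim nT\log P .$$

Hence $\tau\ge2$. ∎

### D. Proof of Theorem 1

*Upper bound.* Apply Lemma 2. If $g=\infty$, apply it with an arbitrarily large finite value in place of $g$.

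Since $\dim\mathcal Y=T$, there are points $o_1,\dots,o_T\in\mathcal O$ at which sampling is an isomorphism $\mathcal Y\to\mathbb C^T$. This is an open condition on the points. Consider the gains

$$H_{jk}=\operatorname{diag}\big(\gamma_{jk}(o_t)\big)_{t\le T}.$$

Let $V_kx$ be the vector of samples of $\varphi_k(x)$. The noiseless signal at receiver $j$ is then the vector of samples of $y_j$.

By Lemma 2, the map $y_j\mapsto\sum_kc_{jk}x_k$ is well defined and linear on a subspace of $\mathcal Y$. Extend it linearly to $\mathcal Y$ and compose it with the inverse of sampling. The resulting matrix $U_j$ satisfies (2).

Because $\gamma$ is open, (2) is solvable on a nonempty Euclidean-open set of gains. By Chevalley's theorem, the projection of a complex algebraic set is constructible [14, Theorem 3.16]. The set of gains for which (2) is solvable is such a projection. A constructible set with nonempty Euclidean interior contains the complement of a proper algebraic subset. So (2) is solvable for generic gains, and $\tau\le\tau_{\rm lin}\le1+1/g$.

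*Lower bound for linear schemes.* Every node has a wanted link, so all $U_j$ and $V_k$ have rank $m$. In particular $T\ge m$, which settles $g=\infty$.

If a link $jk$ is unwanted, then $\ker U_j$ contains the $m$-dimensional range of $H_{jk}V_k$. Hence $T-m\ge m$, which settles $g=1$.

Otherwise, take a shortest cycle $k_1,j_1,\dots,k_g,j_g$, with $k_{g+1}=k_1$. By (2), the range of

$$H_{j_ik_i}V_{k_i}-H_{j_ik_{i+1}}V_{k_{i+1}}$$

lies in $\ker U_{j_i}$. So each of these $g$ matrices has rank at most $T-m$. If $g(T-m)<m$, they have a common null vector $x\ne0$. Going around the cycle gives

$$V_{k_1}x=\Big(\prod_{i=1}^gH_{j_ik_{i+1}}^{-1}H_{j_ik_i}\Big)V_{k_1}x .$$

For generic gains, no diagonal entry of this product equals one. Then $V_{k_1}x=0$, contradicting injectivity. Therefore $T/m\ge1+1/g$.

*Lower bound for general codes.* For $g=\infty$, use part 1 of Lemma 3 on one wanted link. For $g=1$, use part 2.

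For even $g$, take the nodes of a shortest cycle, which has no chord. The determinant of their $g\times g$ gain matrix is a nonzero binomial in the gains. Their matrix $(c_{jk})$ annihilates $(1,-1,\dots,1,-1)$, so its rank is at most $g-1$. Part 1 gives $\tau\ge1+1/g$. ∎

### E. Proof of Theorem 2

Discard isolated ESs and write $g=g_\Gamma$. The ES–ROC link graph is the subdivision of $\Gamma$. It is planar, and its shortest cycle has length $2g$.

*Lower bound.* In a linear scheme, (4) forces $V_l$ to have rank $m$, so $T_1\ge m$. The second equation of (4) is a one-hop scheme with every link wanted. Appendix D then gives $T_2\ge(1+1/g)m$.

For a general code, reveal all models except $a_l$. A neighbor of ES $l$ can then decode $a_l$. All its information about $a_l$ passes through finitely many noisy, scaled copies of one signal of dimension $nT_1$. Hence $M\lesssim nT_1\log P$.

Next, reveal all the $a_l$ and all first-hop noise to every node, and regard them as common randomness. What remains is a one-hop code for the sums $\sum_{e\ni l}b_e$. For even or infinite $g$, Appendices C and D give $(1+1/g)M\lesssim nT_2\log P$. Adding the bounds for the two hops proves the claim.

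*Upper bound.* Apply Lemma 2 with the ESs as transmitters, the ROCs as receivers, and every link wanted. If $g=\infty$, again use an arbitrarily large finite value. We take $T_1=m$ and $T_2=T$.

Choose $o_1,\dots,o_m\in\mathcal O$ so that, for every $l$, the $m\times m$ matrix $\Phi_l$ of samples of $\varphi_l$ is invertible. This is possible because each determinant is a nonzero holomorphic function on the connected manifold $\mathcal O^m$. Choose $o'_1,\dots,o'_T$ so that sampling is an isomorphism on $\mathcal Y$. Let $\Phi'_l$ be the $T\times m$ matrix of samples of $\varphi_l$ at these points.

Consider the gains

$$H_{e,l}=\operatorname{diag}\big(1/\gamma_{el}(o_t)\big),\qquad H'_{l,e}=\operatorname{diag}\big(\gamma_{el}(o'_t)\big).$$

The samples of $\gamma_{el}\varphi_l$ at the two sets of points form the matrices

$$Q_{e,l}=H_{e,l}^{-1}\Phi_l,\qquad Q'_{e,l}=H'_{l,e}\Phi'_l .$$

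Set $V_l=(\Phi_l^{\top})^{-1}$ and $U_l=(\Phi'_l)^{\top}$. Then $H_{e,l}V_l=(Q_{e,l}^{\top})^{-1}$ and $U_lH'_{l,e}=(Q'_{e,l})^{\top}$. For $e=\{l,l'\}$, the equations (4) become

$$
\begin{bmatrix}(Q'_{e,l})^{\top}\\ (Q'_{e,l'})^{\top}\end{bmatrix}
\begin{bmatrix}F_e&G_e\end{bmatrix}
=
\begin{bmatrix}Q_{e,l'}^{\top}&I_m\\ Q_{e,l}^{\top}&I_m\end{bmatrix}. \tag{8}
$$

This system is solvable if every linear relation among the rows of its coefficient matrix also holds on the right. Such a relation is a pair $(x,x')$ with $Q'_{e,l}x+Q'_{e,l'}x'=0$.

For such a pair, the function $\gamma_{el}\varphi_l(x)+\gamma_{el'}\varphi_{l'}(x')$ lies in $\mathcal Y$ and vanishes at all $o'_t$. It is therefore zero, and Lemma 2 gives $x'=-x$. Sampling the same zero function at the points $o_t$ gives $Q_{e,l}x=Q_{e,l'}x$. Hence

$$Q_{e,l'}x+Q_{e,l}x'=0\qquad\text{and}\qquad x+x'=0 .$$

These are exactly the required relations, so (8) is solvable for every ROC.

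The conditions on the sample points are open, and $\gamma$ is open. Thus (4) is solvable on a nonempty open set of two-hop gains. Chevalley's theorem extends this to generic gains, as in Appendix D. The latency is $(m+T)/m\le2+1/g+\varepsilon$. ∎

### F. Proof of Corollary 1

We include a proof of the standard fact that $\Gamma$ is planar. A disk contained in another meets no third disk, so it is a leaf of $\Gamma$ and can be set aside.

For each remaining disk, with center $p_l$ and radius $r_l$, let $\psi_l(x)=|x-p_l|^2-r_l^2$. The sets

$$\mathcal C_l=\{x:\psi_l(x)<0,\ \ \psi_l(x)<\psi_{l'}(x)\text{ for all }l'\ne l\}$$

are open, convex and pairwise disjoint.

If disks $l$ and $l'$ overlap, the midpoint of their common chord satisfies $\psi_l=\psi_{l'}<0$. All other $\psi$ are nonnegative there, by Assumption 2. The midpoint therefore lies on the boundaries of both $\mathcal C_l$ and $\mathcal C_{l'}$, and different overlaps have different midpoints. Joining one point of each nonempty $\mathcal C_l$ to its midpoints by segments draws $\Gamma$ without crossings.

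Each stage's link graph is obtained from a subgraph of $\Gamma$ by replacing edges with parallel paths of length two and attaching leaves. It is therefore planar. We now read off its girth parameter.

- In FedOC's broadcast, an OC hears an ES that it did not select, so $g=1$.
- In the upload, ROCs are silent. A NOC creates an unwanted link, so $g=1$. With no NOC, the link graph is a union of stars, so $g=\infty$.
- When every link is wanted, two OCs in one overlap form a four-cycle, so $g=2$. With one OC per overlap, $g=g_\Gamma$.

Theorems 1 and 2 give the stated values. ∎

## References

[1] Y. Ji, Z. Chen, X. Zhong, Y. Ma, S. Zhang, and Y. Fang, "FedOC: Multi-server FL with overlapping client relays in wireless edge networks," arXiv:2509.19398, 2025.

[2] D.-J. Han, M. Choi, J. Park, and J. Moon, "FedMes: Speeding up federated learning with multiple edge servers," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 12, 2021.

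[3] "Multi-server FL with overlapping clients: A latency-aware relay framework," arXiv:2512.00025, 2025.

[4] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[5] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," arXiv:1812.11494.

[6] Q. Lan, H. S. Kang, and K. Huang, "Simultaneous signal-and-interference alignment for two-cell over-the-air computation," arXiv:2001.03309, 2020.

[7] L. Sempéré, Y. Bi, Y. Wu, P. Gu, and S. Boumerdassi, "Interference alignment for multi-cluster over-the-air computation," arXiv:2510.04745, 2025.

[8] C. Suh, N. Goela, and M. Gastpar, "Computation in multicast networks: Function alignment and converse theorems," *IEEE Trans. Inf. Theory*, 2016; arXiv:1209.3358.

[9] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

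[10] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[11] Z. Jia, H. Sun, and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval," *IEEE Trans. Inf. Theory*, vol. 65, no. 9, 2019.

[12] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[13] W. Mader, "Konstruktion aller $n$-fach kantenzusammenhängenden Digraphen," *European J. Combin.*, vol. 3, pp. 63–67, 1982.

[14] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.
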